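# How Much Work Can Mini-Batching Save in Semi-Stochastic Gradient Descent?

Claude

*Autonomous unpublished manuscript*

## Abstract

The mS2GD method was introduced with the claim that mini-batches can lower the total number of gradient evaluations. That claim compares two upper bounds. We compare the methods themselves, on the same problem, with the single-sample method tuned optimally.

On every least squares or ridge regression problem we determine the workload of mS2GD up to absolute constants, and mini-batching saves at most a constant factor. Other proximal terms change the answer. With $n$ quadratic functions, a quadratic regularizer and mini-batches of size $b$, the largest possible saving is $\Theta(\sqrt{n/b})$ at gradient descent stepsizes and $\Theta(n/b)$ at arbitrary stepsizes. On general problems with condition number $\kappa\ge n$ it is $\Theta(\kappa/n)$, and $b=2$ attains it. A polynomial saving remains possible, with high probability, against single-sample methods with adaptive bounded stepsizes and adaptive epoch lengths.

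## 1 Introduction

Consider the composite problem
$$\min_{x\in\mathbb R^d}\{P(x):=f(x)+R(x)\},\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad n\ge2.$$

**Assumption 1.** $R$ is proper, closed and convex. Each $f_i$ is convex with a Lipschitz gradient. We write $L>0$ for the smallest common Lipschitz constant of the $\nabla f_i$, and $L_f$ for the smallest Lipschitz constant of $\nabla f$.

Convexity of the $f_i$ gives $L_f\le L\le nL_f$.

**Assumption 2.** $P$ is $\mu$-strongly convex, with minimizer $x_*$.

We set $\kappa=L/\mu$ and $\Delta(x)=P(x)-P(x_*)$.

Konečný, Liu, Richtárik and Takáč [1, 2] proposed mS2GD, a mini-batch version of S2GD [3] and (Prox-)SVRG [4, 5], and argued that it can need less total work than its $b=1$ version. Their argument optimizes one convergence bound for each $b$, and their formula for the inner loop size yields a saving of at most $(n-1)/(n-b)$. It does not say whether a well-tuned single-sample run is ever substantially slower. One might expect not, since $b$ steps of size $h/b$ should imitate one mini-batch step of size $h$. We ask:

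*On a given problem, by how large a factor can mS2GD beat the best-tuned single-sample method?*

**Related work.** Sebbouh et al. [6] refined the mini-batch bounds for $R=0$. Once the loop length is optimized, their bound improves by at most a factor of 3 over $b=1$. For nonconvex problems, the upper bounds of [7] improve polynomially with $b$. Neither work bounds the single-sample method from below.

For SGD on quadratics, Défossez and Bach [8] introduced the stability constant $\mathcal L$ used below, and Mulayoff and Michaeli [9] found the exact mean-square stability threshold for every $b$. We borrow their second-moment operators. In that setting the speedup is essentially at most linear; see also [10]. Upper bounds for SVRG on quadratics appear in [11].

Constraints are known to make a sufficiently large sample accurate in the feasible directions [12], and our last example uses this idea. Constraints were also used in [13] to obtain a linear mini-batch speedup.

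**Our contributions.** We prove the following bounds on the saving.

| Problems | Mini-batch run | Largest saving | Theorem |
|---|---|---|---|
| all | stepsize range and type of guarantee of [1] | $O(1)$ | 1 |
| quadratic $f_i$, $R=\frac q2\lVert x\rVert^2$ | any $h$ | $O(1)$ | 2 |
| quadratic $f_i$ and $R$ | $h\le1/L_f$ | $\Theta(\sqrt{n/b})$ | 3, 4 |
| quadratic $f_i$ and $R$ | any $h$ | $\Theta(n/b)$ | 3, 4 |
| all with $\kappa\ge n$ | any $h$, $b=2$ | $\Theta(\kappa/n)$ | 5 |

Theorem 6 gives the separation from adaptive methods. We know of no earlier proof that mini-batching can save an unbounded factor for a method of this family. We also know of no earlier two-sided bound on its workload that holds for each individual least squares problem.

## 2 Mini-batch S2GD and Its Workload

We use the uniform epoch law, as do [2] and the speedup analysis in [1].

**Algorithm 1 (mS2GD).** Given $b\in[n]$, $h>0$, $m\ge1$ and $x_0$, repeat for $k=0,1,\dots$:

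1. Compute $\nabla f(x_k)$ at the *snapshot* $x_k$. Set $y_0=x_k$ and draw $t_k$ uniformly from $\{1,\dots,m\}$.
2. For $t=0,\dots,t_k-1$, draw a uniformly random set $A_t\subseteq[n]$ of size $b$ and put
$$v_t=\nabla f(x_k)+\frac1b\sum_{i\in A_t}\big(\nabla f_i(y_t)-\nabla f_i(x_k)\big),\qquad y_{t+1}=\operatorname{prox}_{hR}(y_t-hv_t).$$
3. Set $x_{k+1}=y_{t_k}$.

The covariance of a mini-batch mean is $\alpha(b)=\frac{n-b}{b(n-1)}$ times that of a single sample. We have $\alpha(b)\le1/b$ always, and $\alpha(b)\ge1/(2b)$ when $b\le n/2$.

The true contraction factors and the true rate on the given problem are
$$\rho_k=\sup_{x_0\in\operatorname{dom}R\setminus\{x_*\}}\frac{\mathbf E\Delta(x_k)}{\Delta(x_0)},\qquad \rho=\inf_{k\ge1}\rho_k^{1/k}.$$
The sequence $\rho_k$ is submultiplicative, so the infimum is a limit when $\rho_1<\infty$.

An epoch costs $n+b(m+1)$ gradient evaluations on average. As in [2], we count $1/(1-\rho)$ epochs per unit of $\log(1/\epsilon)$ and define the workloads
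$$W(b,h,m)=\frac{n+b(m+1)}{1-\rho},\qquad W_b=\inf_{h,m}W(b,h,m),$$
with $W(b,h,m)=\infty$ if $\rho\ge1$. The *saving* of a run is $W_1/W(b,h,m)$. The choice $m=1$ gives proximal gradient descent, so that method is among the competitors defining $W_1$.

## 3 Complexity Results

The letters $c,C$ denote positive absolute constants. Proofs are in the appendices.

### 3.1 Limits on the saving

The analysis in [1] bounds $\rho_1$ when $hL\le1$ and $4hL\alpha(b)<1$. In this range, even the exact value of $\rho_1$ cannot certify more than a constant saving.

**Theorem 1.** *If $hL_f\le1$, $2hL\alpha(b)\le1$ and the run $(b,h,m)$ has $\rho_1<1$, then*
$$W_1\le C\,\frac{n+b(m+1)}{1-\rho_1}.$$

Call a problem *quadratic* if $f_i(x)=\frac12x^TH_ix+c_i^Tx$ and $R(x)=\frac12x^TQx$, with $H_i,Q\succeq0$. Let $H=\frac1n\sum_iH_i$, $G=H+Q$ and $\mu=\lambda_{\min}(G)$. For symmetric matrices $X$ put
$$\psi(X)=\frac1n\sum_i\operatorname{tr}(H_iXH_iX),\qquad \mathcal L=\max_{X\ne0}\frac{\psi(X)}{\operatorname{tr}(XGX)}\le L.$$

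**Theorem 2.** *On every quadratic problem with $Q=qI$, $q\ge0$, and for every $b$,*
$$c\Big(n+\frac{\mathcal L+bL_f}{\mu}\Big)\le W_b\le C\Big(n+\frac{\mathcal L+bL_f}{\mu}\Big).$$
*In particular, $W_1\le CW_b$.*

The lower bound covers all stepsizes and epoch lengths. This includes runs whose inner loop is unstable and is stopped before it blows up.

**Theorem 3.** *On every quadratic problem, and for all $b,h,m$,*
$$W_1\le C\min\Big\{\frac nb,\ 1+h\sqrt{\frac{LL_f}{b}}\Big\}\,W(b,h,m).$$
*In particular, the saving is at most $C\sqrt{n/b}$ when $h\le1/L_f$.*

### 3.2 Mini-batch speedup

Both terms in Theorem 3 are sharp, and the whole gain can come from one doubling of the mini-batch size.

**Theorem 4.** *Let $b\ge2$, $r\ge1$ and $n\ge50br$ be integers, and let $a\ge1$. There is a quadratic problem on $\mathbb R^3$ with $L_f=a$ and $L=an/r$ such that $W(b,1,\lceil n/b\rceil)\le7n$, while*
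$$W_{b'}\ge\frac n{262}\min\Big\{\frac nb,\ \sqrt{\frac{LL_f}b}\Big\}\qquad\text{for every }b'\le b/2.$$

For $r=a=1$ the stepsize is $1/L_f$ and the saving is $\Omega(\sqrt{n/b})$. For $r=1$ and $a=\sqrt{n/b}$ the saving is $\Omega(n/b)$.

**Remark 1.** For quadratic $R$, a proximal step is a gradient step on $P$ preconditioned by
$$M_h=(h^{-1}I+Q)^{-1}.$$
Imitating a mini-batch by $b$ single steps would require the preconditioner $M_h/b$. This is of the form $M_{h'}$ only if $Q$ is a multiple of the identity. In a direction where $Q$ is large, lowering $h$ hardly reduces the noise at first, whereas raising $b$ does.

Beyond quadratics, $b=2$ can beat both $b=1$ and $b=n$ by an arbitrarily large factor with $n$ fixed.

**Theorem 5.** *On every problem, every saving is at most $C(1+\kappa/n)$. Conversely, let $n$ be a multiple of 4 and let $\kappa\ge16$. There is a problem on $\mathbb R^2$ with condition number $\kappa$, made of quadratic $f_i$, an $\ell_1$ penalty and a bound constraint, on which*
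$$W_2\le11(n+6),\qquad W_1\ge\kappa/8,\qquad W_n\ge n\kappa/8.$$

These examples compare constant stepsizes, and the lower bound in Theorem 4 concerns an expectation that may be dominated by rare samples. Neither feature is needed for a polynomial saving.

An *adaptive single-sample run* performs the update of Algorithm 1 with $b=1$. Before each index is drawn, it may use the whole past to choose a stepsize in $(0,2/L_f]$ and to decide whether the current iterate becomes the snapshot. A snapshot costs $n$ and a step costs 2.

**Theorem 6.** *Let $n=N^5$ for an integer $N\ge7$. There is a least squares problem with one second-order cone constraint, and a point $x_0$, with the following properties.*

*(i) mS2GD with $b=256N^2$, $h=1/L_f$ and $m=64N^3$ has $\rho_1\le3/7$ and costs at most $Cn$ per epoch.*

*(ii) For every adaptive single-sample run from $x_0$, with probability at least $1-3N^{12}e^{-N^2/4}$, every iterate $y$ computed within work $n^{6/5}/34$ has $\Delta(y)\ge\Delta(x_0)/8$.*

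On this problem every constant stepsize $h\ge2/L_f$ has $\rho\ge1$.

**Remark 2 (scope).** The measure $W$ gives only bounded credit for rates below $1/2$. Our upper bounds on the saving therefore do not address gains from driving $\rho$ to zero, as is done in [14]. The lower bounds in Theorems 4 and 5 hold, up to a factor of 2, with $\log(1/\rho)$ in place of $1-\rho$. We do not know the optimal exponent in Theorem 6. We also do not know the largest saving for nonquadratic $f_i$ with $R=0$ and unrestricted $h$.

## Appendix A: Proof of Theorem 1

Let $D(z,y)=f(z)-f(y)-\nabla f(y)^T(z-y)$. Consider a step $y\to y^+$ with snapshot $x$, gradient estimate $v=\nabla f(y)+\xi$ and stepsize $h\le1/L_f$. For $z\in\operatorname{dom}R$, smoothness and the optimality condition of the proximal step give
$$f(y^+)\le f(y)+\nabla f(y)^T(y^+-y)+\tfrac1{2h}\|y^+-y\|^2,$$
$$R(y^+)\le R(z)+v^T(z-y^+)+\tfrac1{2h}\big(\|y-z\|^2-\|y^+-z\|^2-\|y^+-y\|^2\big).$$
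Adding them,
$$P(y^+)\le P(z)-D(z,y)+\tfrac1{2h}\big(\|y-z\|^2-\|y^+-z\|^2\big)-\xi^T(y^+-z).\tag{1}$$

The point $y^+$ is within $h\|\xi\|$ of the noiseless update, and $\mathbf E\xi=0$. So the last term of (1) has expectation at most $h\mathbf E\|\xi\|^2$. We also have
$$\mathbf E\|\xi\|^2\le2\alpha L\,D(x,y),\qquad \mathbf E\|\xi\|^2\le4\alpha L\big(\Delta(y)+\Delta(x)\big).\tag{2}$$
Both follow from $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2LD(x,y)$, using $D(\cdot,x_*)\le\Delta$ for the second. These estimates are standard [5, 15].

**Quadratic growth suffices.** This is the argument of [5]. Suppose that $\Delta\ge\frac\gamma2\|\cdot-x_*\|^2$ and that every step satisfies
$$\mathbf E\Delta(y^+)\le\tfrac\ell2\big(\|y-x_*\|^2-\mathbf E\|y^+-x_*\|^2\big)+\tfrac18\big(\Delta(y)+\Delta(x)\big).\tag{3}$$
Summing over $m$ steps gives $\frac78m\rho_1\le\frac\ell\gamma+\frac{m+1}8$. Hence
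$$m\ge8\ell/\gamma\quad\Longrightarrow\quad\rho_1\le3/7.\tag{4}$$
For $b=1$ and stepsize $1/(32L)$, (1) and (2) give (3) with $\ell=32L$. Therefore
$$W_1\le C(n+L/\gamma).\tag{5}$$

**Contraction forces quadratic growth.** A deterministic analogue appears in [17]. Take the run in Theorem 1, a snapshot $x$ and a subgradient $\zeta\in\partial P(x)$. Let $d_t^2=\mathbf E\|y_t-x\|^2$.

Apply (1) with $z=x$. By the first bound in (2), the term $-D(x,y)$ absorbs the noise. Thus
$$d_{t+1}^2-d_t^2\le2h\big(P(x)-\mathbf EP(y_{t+1})\big)\le2h\|\zeta\|d_{t+1}.$$
Summing shows that $\max_{t\le m}d_t\le2hm\|\zeta\|$, and so
$$(1-\rho_1)\Delta(x)\le\frac1m\sum_{t=1}^m\big(P(x)-\mathbf EP(y_t)\big)\le2hm\|\zeta\|^2.$$

If a proper closed convex function with unique minimizer $x_*$ satisfies $\|\zeta\|^2\ge2\gamma\Delta(x)$ for all $x$ and all $\zeta\in\partial P(x)$, then $\Delta\ge\frac\gamma2\|\cdot-x_*\|^2$ [16, Theorem 5(i)]. So (5) holds with $\gamma=(1-\rho_1)/(4hm)$.

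Finally, $hL\le2b$. For $b\le n/2$ this follows from $\alpha\ge1/(2b)$, and otherwise from $hL\le n$. Hence $L/\gamma\le8bm/(1-\rho_1)$. ∎

## Appendix B: Quadratic Problems

### B.1 Second moments

Write $\hat B=M_h^{1/2}BM_h^{1/2}$, $S=I-\hat G$ and $e_t=M_h^{-1/2}(y_t-x_*)$. The inner loop becomes
$$e_{t+1}=Se_t-\Big(\frac1b\sum_{i\in A_t}\hat H_i-\hat H\Big)(e_t-e_0).$$

Equip the symmetric matrices with the trace inner product, and let $\mathcal T_B(Y)=BYB$. Define the self-adjoint maps
$$\Psi=\frac1n\sum_i\mathcal T_{\hat H_i},\qquad \Phi=\frac1n\sum_i\mathcal T_{\hat H_i-\hat H}=\Psi-\mathcal T_{\hat H}.$$
Then $\mathbf Ee_t=S^te_0$, and $e_t$ has covariance $\mathcal C_t(e_0e_0^T)$, where
$$\mathcal C_0=0,\qquad \mathcal C_{t+1}=\mathcal T_S\mathcal C_t+\alpha\Phi\,(\mathcal C_t+\mathcal T_{I-S^t}).\tag{6}$$
An epoch acts on second moments by
$$\mathcal E=\frac1m\sum_{t=1}^m(\mathcal T_{S^t}+\mathcal C_t).$$

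Write $\mathcal A\le\mathcal B$ if $\mathcal B-\mathcal A$ preserves positive semidefiniteness. All the maps above are $\ge0$. By Gelfand's formula, $0\le\mathcal A\le\mathcal B$ implies the same order for the spectral radii. Since $\Delta=\frac12e^T\hat Ge$, the numbers $\rho_k$ and $\|\mathcal E^k\|$ agree up to factors independent of $k$. Thus $\rho$ is the spectral radius of $\mathcal E$.

Work in an eigenbasis of $\hat G$, with eigenvalues $\lambda_j>0$, and put $s_j=1-\lambda_j$. Let
$$V(Y)=\operatorname{tr}(Y\hat GY)=\sum_{j,k}\tfrac{\lambda_j+\lambda_k}2Y_{jk}^2.$$
The two quantities that govern the workload are
$$\lambda(h)=\min_j\lambda_j=\min_{x\ne0}\frac{x^TGx}{x^TM_h^{-1}x},\qquad \Lambda(h)=\max_{Y\ne0}\frac{\langle Y,\Psi Y\rangle}{V(Y)}=\max_{X\ne0}\frac{\psi(X)}{\operatorname{tr}(GXM_h^{-1}X)}.$$

Since $H_i\succeq0$, the quadratic forms $\psi$ and $\langle\cdot,\Psi\cdot\rangle$ are nonnegative. For any nonnegative quadratic form $F$, the triangle and Cauchy–Schwarz inequalities give
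$$F(Y')\le a'V',\quad F(Y'')\le a''V''\quad\Longrightarrow\quad F(Y'+Y'')\le(a'+a'')(V'+V'').\tag{7}$$

### B.2 Necessary and sufficient conditions

**Lemma 1.** *Suppose that $\rho<1$, and let $\beta=b+n/m$. Then $\|\hat G\|<2$ and*
$$1-\rho\le(m+1)(1-\|S\|)\le(m+1)\lambda(h).\tag{8}$$
*Moreover, $W(b,h,m)\ge\beta/(2\lambda(h))$ and $\Lambda(h)\le1200\beta$.*

*Proof.* Dropping the $\mathcal C_t$ and using the AM–GM inequality gives $\rho\ge\frac1m\sum_t\|S\|^{2t}\ge\|S\|^{m+1}$. This implies every claim but the last.

To bound $\Lambda$, we use convexity on the modes that move little in an epoch, and stability on the others. Adding the nonnegative cross terms $\operatorname{tr}(\hat H_iY\hat H_{i'}Y)$ and using $\hat H\preceq\hat G$ gives
$$\langle Y,\Psi Y\rangle\le n\operatorname{tr}(\hat GY\hat GY)\le2n\sum_{j,k}\min(\lambda_j,\lambda_k)\tfrac{\lambda_j+\lambda_k}2Y_{jk}^2.\tag{9}$$
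Hence $\Lambda\le4n$, which settles the cases $m\le5$ and $b>n/2$.

Otherwise, let $p$ be the largest odd integer with $p\le m/2$, so that $p\ge m/4$. Call a pair $(j,k)$ *fast* if $\lambda_j,\lambda_k\ge1/p$. Split $Y=Y'+Y''$, where $Y'$ holds the fast entries. By (9),
$$\langle Y'',\Psi Y''\rangle\le\frac{8n}mV(Y'').$$

Unroll (6) and keep only some of the terms containing one factor $\Phi$. This gives
$$\mathcal E\ge\frac\alpha m\mathcal K\Phi\mathcal J,\qquad \mathcal K=\sum_{l=0}^{p-1}\mathcal T_{S^l},\qquad \mathcal J=\sum_{l=1}^p\mathcal T_{I-S^l}.$$
The maps $\mathcal K$ and $\mathcal J$ multiply entry $(j,k)$ by the positive numbers
$$K_{jk}=\frac{1-(s_js_k)^p}{1-s_js_k},\qquad J_{jk}=\sum_{l=1}^p(1-s_j^l)(1-s_k^l).$$
So $\mathcal K\Phi\mathcal J$ is similar to the self-adjoint map $(\mathcal{JK})^{1/2}\Phi(\mathcal{JK})^{1/2}$. Its spectral radius is below $m/\alpha$, and therefore
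$$\alpha\langle Y',\Phi Y'\rangle\le m\sum_{j,k}\frac{(Y'_{jk})^2}{J_{jk}K_{jk}}.\tag{10}$$

Let $(j,k)$ be fast. There are at least $p/4$ odd integers $l$ in $[p/2,p]$. For each of them, $1-s_j^l\ge1-e^{-1/2}>1/3$, and likewise for $k$. Thus $J_{jk}\ge p/36$.

Next, $K_{jk}\ge1/(2(\lambda_j+\lambda_k))$. If $s_j$ and $s_k$ are both negative, this holds because $K_{jk}\ge1$ and $\lambda_j+\lambda_k>2$. In every other case the numerator of $K_{jk}$ is at least $1-e^{-2}$, because $p$ is odd, and its denominator is at most $\lambda_j+\lambda_k$.

The right side of (10) is therefore at most $576V(Y')$. Since $1/\alpha\le2b$ and $\operatorname{tr}(\hat HY'\hat HY')\le2V(Y')$, we obtain
$$\langle Y',\Psi Y'\rangle\le(1152b+2)V(Y').$$
Now (7) yields $\Lambda\le1152b+2+8n/m\le1200\beta$. ∎

**Lemma 2.** *If $hL_f\le1$ and $\alpha(b)\Lambda(h)\le1/5$, then $m=\lceil2/\lambda(h)\rceil$ gives $\rho\le1/2$. Hence $W_b\le C(n+b/\lambda(h))$.*

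*Proof.* Here $G\preceq M_h^{-1}$, so $0\le s_j<1$ and $1-s_js_k\ge(\lambda_j+\lambda_k)/2$. Put
$$\mathcal K=(\mathrm{Id}-\mathcal T_S)^{-1}\ge0,\quad \mathcal F=\alpha\mathcal K\Psi,\quad \bar{\mathcal C}=\frac1m\sum_{t=1}^m\mathcal C_t,\quad \bar{\mathcal J}=\frac1m\sum_{t=0}^{m-1}\mathcal T_{I-S^t}.$$
Summing (6) gives $\bar{\mathcal C}\le\mathcal T_S\bar{\mathcal C}+\alpha\Psi(\bar{\mathcal C}+\bar{\mathcal J})$, and hence $\bar{\mathcal C}\le\mathcal F(\bar{\mathcal C}+\bar{\mathcal J})$.

Use the norm $Y\mapsto\|\mathcal K^{-1/2}Y\|_F$. In this norm $\|\bar{\mathcal J}\|\le1$, and
$$\|\mathcal F\|=\alpha\max_{Y\ne0}\frac{\langle Y,\Psi Y\rangle}{\langle Y,\mathcal K^{-1}Y\rangle}\le\alpha\Lambda\le\frac15.$$
Iterating, we get $\bar{\mathcal C}\le\sum_{l\ge1}\mathcal F^l\bar{\mathcal J}$, and this sum has norm at most $1/4$. Consequently
$$\rho\le\frac1m\sum_{t=1}^m(1-\lambda(h))^{2t}+\frac14\le\frac1{2m\lambda(h)}+\frac14\le\frac12.\qquad∎$$

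### B.3 Proof of Theorem 2

Here $M_h=\eta I$ with $1/\eta=1/h+q$. So $\Lambda(h)=\eta\mathcal L$ and $\lambda(h)=\eta\mu$.

For any run with $\rho<1$, Lemma 1 gives $\eta L_f<2$ and $\eta\mathcal L\le1200\beta$. Hence
$$W(b,h,m)\ge\frac\beta{2\eta\mu}\ge\frac{\mathcal L+bL_f}{2404\,\mu}.$$
Together with $W(b,h,m)\ge n$, this is the lower bound.

For the upper bound, apply Lemma 2 with $1/h=L_f+5\mathcal L/b$. Then $b/\lambda(h)=(bL_f+5\mathcal L+bq)/\mu$, and $bq/\mu\le n$. ∎

### B.4 Proof of Theorem 3

Assume that $W=W(b,h,m)$ is finite. The run $(1,h,1)$ has rate $\|S\|^2$. By (8),
$$W_1\le\frac{n+2}{1-\|S\|}\le\frac{2n(m+1)}{1-\rho}\le\frac{2n}bW.$$

For the second bound, put $\omega=h\sqrt{LL_f/b}$. Work in an eigenbasis of $G$, and let $g_{jk}$ be the mean of its $j$th and $k$th eigenvalues. Then $\operatorname{tr}(XGX)=\sum g_{jk}X_{jk}^2$. We have two estimates:
$$\psi(X)\le1200\beta\sum_{j,k}(h^{-1}+g_{jk})g_{jk}X_{jk}^2,\qquad \psi(X)\le LL_f\sum_{j,k}X_{jk}^2.$$
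The first follows from Lemma 1 and $M_h^{-1}\preceq h^{-1}I+G$. The second follows from $\psi(X)\le L\operatorname{tr}(XHX)$.

Let $\tau=\sqrt{LL_f/\beta}$. Apply the first estimate to the entries with $g_{jk}\le\tau$ and the second to the rest. By (7),
$$\mathcal L\le1200\beta(h^{-1}+\tau)+LL_f/\tau\le C\beta(1+\omega)/h.$$

Now set $1/h'=1/h+L_f+5\mathcal L$. Since $hL_f\le\sqrt b\,\omega$, we have $1\le h/h'\le C\beta(1+\omega)$. The inequalities $I/h'\preceq M_{h'}^{-1}\preceq(h/h')M_h^{-1}$ give
$$\Lambda(h')\le h'\mathcal L\le\tfrac15,\qquad \lambda(h')\ge(h'/h)\lambda(h).$$
Lemma 2 with batch size 1, followed by Lemma 1, gives
$$W_1\le C\Big(n+\frac{\beta(1+\omega)}{\lambda(h)}\Big)\le C(1+\omega)W.$$
If $h\le1/L_f$, then $\omega\le\sqrt{n/b}$, because $L\le nL_f$. ∎

## Appendix C: The Separating Examples

### C.1 Proof of Theorem 4

Let $a_i=an/r$ for $r$ of the indices and $a_i=0$ for the rest. These numbers have mean $a$ and variance $\sigma^2=a^2(n-r)/r$. Take
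$$H_i=\operatorname{diag}(b/n,\,1,\,a_i),\qquad Q=\operatorname{diag}(0,0,q),\qquad q^2=3\alpha(b)\sigma^2.$$
Since $n\ge50br$, we have $q^2\ge2a^2n/(br)$. Hence $q\ge\sqrt{LL_f/b}$ and $q\ge10a$.

The coordinates decouple, so $\rho$ is the largest of three scalar factors. The first two coordinates are noiseless. For the third, in a run $(b',h,m)$, put
$$\eta=\frac h{1+hq},\qquad s=\frac{1-ha}{1+hq},\qquad \nu=\alpha(b')\eta^2\sigma^2.$$
By (6), its factor is $\frac1m\sum_{t=1}^m(s^{2t}+c_t)$, where
$$c_0=0,\qquad c_{t+1}=(s^2+\nu)c_t+\nu(1-s^t)^2.\tag{11}$$

**The mini-batch run.** For $b'=b$ and $h=1$ we have $|s|\le0.1$ and $\nu\le1/3$. Induction in (11) gives $c_t\le0.62$, so the third factor is below $2/3$. With $m=\lceil n/b\rceil$, the first factor is at most $1/2$ and the second is 0. Thus $W\le3(2n+2b)\le7n$.

**Smaller batches.** Let $\theta=b/b'\ge2$ and suppose that $\rho<1$. The second coordinate forces $h<2$. The first gives $\lambda(h)\le hb/n$, so by (8),
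$$W(b',h,m)\ge\max\Big\{\frac n{\theta h},\ \frac{n^2}{2bhm}\Big\}.$$
If $\theta hq<66$, the first term exceeds $nq/66$ and we are done. Otherwise it suffices to show that $hm\le131$.

Since $\alpha(b')\ge\theta\alpha(b)$, we have $\nu\ge\theta\eta^2q^2/3$. Put
$$\delta=1-s^2=\eta^2(q+a)(2/h+q-a)\in(0,1].$$
Then $\delta\ge0.9\eta q$, and
$$\frac\delta\nu\le\frac{6.6}{\theta hq}+\frac3\theta\le\frac85.$$
Hence (11) implies
$$c_{t+1}\ge(1-\tfrac38\delta)c_t+\tfrac58\delta(1-s^t)^2.$$

Let $T=\lceil6/\delta\rceil\le7/\delta$. For $t\ge T$ we have $|s|^t\le e^{-3}$, so $(1-s^t)^2\ge0.9$. For $t\ge2T$ it follows that
$$c_t\ge\tfrac32(1-e^{-9/4})>\tfrac43.$$
If $m\ge8T$, the third factor would be at least 1. So $m<56/\delta$, and
$$hm\le\frac{56}{0.9}\Big(h+\frac1q\Big)\le131.\qquad∎$$

### C.2 Proof of Theorem 5

The upper bound follows from (5) with $\gamma=\mu$ and from $W\ge n$.

For the example, let $a_i=1$ for $3n/4$ indices and $a_i=0$ for the rest. Take
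$$f_i(u,z)=\frac{u^2}{2\kappa}+\frac{a_iz^2}2,\qquad R(u,z)=\begin{cases}|z|/2,&|z|\le1,\\+\infty,&\text{otherwise.}\end{cases}$$
Then $L=1$, $\mu=1/\kappa$ and $x_*=0$.

Let $\tilde z$ be the snapshot value of $z$, and let $\bar a$ be the mini-batch mean of the $a_i$. A step forms
$$v=\tfrac34\tilde z+\bar a(z-\tilde z),$$
soft-thresholds $z-hv$ at level $h/2$, and clips the result to $[-1,1]$.

**The cases $b=1$ and $b=n$.** Here $\bar a\in\{0,1,\frac34\}$. If $z,\tilde z\in\{\pm1\}$, then $|v|\ge3/4$. For $h\ge8$ this gives $|z-hv|-h/2\ge1$, so the next value is again $\pm1$. The run from $(0,1)$ then never lowers $\Delta$, and $W=\infty$.

For $h<8$, the run from $(1,0)$ shows that $\rho\ge(1-h/\kappa)^{m+1}$. Hence $W\ge b\kappa/h\ge b\kappa/8$.

**The case $b=2$.** Take $h=\kappa$ and $m=2$. The first step sets $u$ to zero for good. Let $z_1,z_2$ be the inner iterates.

If $|\tilde z|\le2/3$, then $|(1-\frac34h)\tilde z|\le h/2$, so $z_1=0$. The next estimate has $|v|\le\frac34|\tilde z|\le\frac12$, so $z_2=0$ as well.

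By symmetry, the remaining case is $\tilde z\in(2/3,1]$. Then $z_1\le0$, and there are two possibilities.

- If $z_1\ge-2/3$, the epoch stops at $z_1$ with probability $1/2$, and the next epoch then ends at zero.
- If $z_1<-2/3$, then with probability at least $\frac12\cdot\frac38$ a second step is taken with $\bar a=1/2$. In that step $|v|=|\tilde z/4+z_1/2|\le1/3$. So $|z_1-hv|\le1+h/3\le h/2$, and $z_2=0$.

Thus $x_{2k}\ne x_*$ with probability at most $(13/16)^k$. This event can occur only if the starting point has $|z|>2/3$, in which case $\Delta(x_0)\ge1/2$. Since $\Delta(x_{2k})\le7/8$ for $k\ge1$, we get $\rho_{2k}\le2(13/16)^k$. Hence $\rho\le\sqrt{13/16}$ and $W_2\le11(n+6)$. ∎

### C.3 Proof of Theorem 6

Let $x=(u,z,w)\in\mathbb R\times\mathbb R^n\times\mathbb R$ and $\theta=N^{-3}$. Define
$$\phi_i(x)=u+N^4z_i,\qquad f_i(x)=\tfrac12u^2+\tfrac12\phi_i(x)^2+N^3w^2.$$
Let $R$ be the indicator of the cone $\{\|z\|\le\theta u\}$, and let $x_0=(1,0,0)$.

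The function $f$ is strongly convex, $x_*=0$ and $\Delta(x_0)=1$. From $2f\le3u^2+2N^3(\|z\|^2+w^2)$ we get $L_f=2N^3$, attained in the free coordinate $w$. So $2/L_f=\theta$, and constant stepsizes $h\ge\theta$ have $\rho\ge1$. On the cone, $\Delta\ge u^2/2$ and $\Delta\ge\|x\|^2/4$.

**Proof of (i).** The noise in (1) has the form $\xi=(\xi_u,\xi_z,0)$. Since $y^+$ lies in the cone,
$$|\xi^Ty^+|\le(|\xi_u|+\theta\|\xi_z\|)u^+\le\tfrac12\Delta(y^+)+2\big(\xi_u^2+\theta^2\|\xi_z\|^2\big).$$
Moreover,
$$\mathbf E\big(\xi_u^2+\theta^2\|\xi_z\|^2\big)\le\frac{1+N^2}{bn}\sum_i\big(\phi_i(y)-\phi_i(x)\big)^2\le\frac{8N^2}b\big(\Delta(y)+\Delta(x)\big).$$
With $b=256N^2$, inequality (1) at the comparison point $x_*$ gives (3) with $\ell=2/h=4N^3$. Now (4) applies with $\gamma=1/2$ and $m=64N^3$. The cost bound holds because $bm=2^{14}n$.

**Proof of (ii).** We show that once $u$ falls slightly below its snapshot value, the projected noise pushes it back up.

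*One step.* By homogeneity, scale the current snapshot $\tilde x$ so that $\tilde u=1$. Let $y=(u,z,w)$ be the current point, let $i$ be the sampled index, and put
$$\varepsilon=\phi_i(y)-\phi_i(\tilde x)=u-1+N^4(z_i-\tilde z_i).$$
The root mean square of the numbers $\phi_j(\tilde x)$ is at most $1+N/\sqrt n\le2$. The gradient estimate therefore satisfies
$$v_u\le u+2+|\varepsilon|,\qquad \theta\|v_z\|\ge N|\varepsilon|-2N/\sqrt n\ge N|\varepsilon|-1.$$

The projection of any $(\bar u,\bar z)$ onto the cone has first coordinate at least $(\bar u+\theta\|\bar z\|)/(1+\theta^2)$. This is immediate on the cone and on its polar, and equality holds elsewhere. Using $\|z-hv_z\|\ge h\|v_z\|-\theta u$, we get
$$(1+\theta^2)u^+\ge(1-\theta^2-h)u+h\big((N-1)|\varepsilon|-3\big).$$
With $U=\min(u,1)$ and $\tau=h/(1+\theta^2)\le\theta$, this implies
$$u^+\ge U-2\theta^2+\tau\big((N-1)|\varepsilon|-4\big).\tag{12}$$

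*Drift.* After $t$ steps of the current epoch, put $Y=1-U-2\theta^2t$. Then $Y=0$ at the start of the epoch. By (12), $Y^+\le Y+4\tau$ always.

Suppose that $Y\ge16/N$. Then $u\le1-16/N$ and $N^4\|z-\tilde z\|\le2N$. So at most $N^4/4\le n/4$ indices have $N^4|z_i-\tilde z_i|>4/N$. Every other index gives $|\varepsilon|\ge12/N$, and then (12) gives $Y^+\le Y-4\tau$. As $\tau/\theta\le1<\log3$,
$$\mathbf E\,e^{(Y^+-Y)/(4\theta)}\le\tfrac34e^{-\tau/\theta}+\tfrac14e^{\tau/\theta}\le1.$$

*All steps together.* Number the steps of the whole run $j=1,2,\dots$, and let $Y_j$ be the value of $Y$ just after step $j$. If a snapshot ever has $\tilde u=0$, set $Y_j=0$ from then on. Put $Z_0=0$ and
$$Z_j=\exp\Big(\frac{Y_j-16/N}{4\theta}\Big).$$
A step that starts with $Y<16/N$ ends with $Z\le e$. Any other step does not increase $Z$ in conditional expectation. Hence $\mathbf EZ_j\le3j$. By Markov's inequality and a union bound, $Y_j\le17/N$ for all $j\le N^6$, except with probability at most $3N^{12}e^{-N^2/4}$.

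On this event, the first $t$ steps of any epoch multiply $u$ by at least $1-17/N-2\theta^2t$. Suppose that the run has used $k$ snapshots and $T$ steps, with $kn+2T\le N^6/34$. Then
$$u\ge1-\frac{17k}N-\frac{2T}{N^6}\ge1-\frac{17(kn+2T)}{N^6}\ge\frac12,$$
and so $\Delta\ge1/8$. ∎
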